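# Lower Energy, Worse Pseudo-Labels: Limits of the Zero-Sum 1-Laplacian Graph Energy with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph energies are used for pseudo-labelling on the premise that a lower energy gives better labels. We examine this premise for the CREPE model of Aviles-Rivero et al., which minimises a sum of $L$ normalised 1-Laplacian ratios under a zero-sum coupling and sign priors. We take $\ell_1$ denominators and a sufficiently small margin in the priors. Firstly, we prove an inequality between energy and accuracy that holds on every graph. Secondly, we consider balanced block graphs in which a fraction $\varphi\le1/4$ of the edge weight joins different classes. At every fixed label rate $\beta<1$, global minimisers have accuracy $O(L^{-1/3})$, although a vote among labelled neighbours makes no error. For $2\varphi\le\beta\le1/2$, the least energy compatible with accuracy $\alpha$ is $\Theta(\varphi(1+\alpha^{3/2}\sqrt L))$. Thirdly, for fixed $L\ge9$ and $\beta$, the accuracy of minimisers on these graphs is at most $3/L+o(1)$ as $\varphi\to0$. For $\beta\ge2\varphi$, the $O(L^{-1/3})$ bound survives orthogonality to the degree vector once one unlabelled outlier cluster is added. The results concern the objective, not the trajectory of a local solver.

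**Index Terms**—Semi-Supervised Learning, Graph 1-Laplacian, Pseudo-Labelling, Lower Bounds

## 1 Introduction

A graph energy turns a few labels into many. One builds a similarity graph, constrains the scores at the labelled nodes, and minimises. The CREPE model [1] does this with one 1-Laplacian ratio per class. It requires the class scores to sum to zero at each unlabelled node, and to have the correct signs at each labelled node.

The multi-class analysis in [1] gives only a weighted descent inequality, and its authors point to methods that would ensure true descent. This suggests improving the pseudo-labels by minimising the energy more accurately. We show that this route has a limit. On some of the easiest classification problems, solving the model exactly gives almost useless labels. More labels and better separated classes do not remove the failure.

**Contributions.** We use $\ell_1$ denominators. Statements about minimisers assume that the margin in the priors is small enough.

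- On every graph where no class holds more than half of the volume, the infimum of the energy is at most $4\varphi$, whatever the number of classes (Proposition 1). Here $\varphi$ is the fraction of edge weight between classes.
- On every graph, accuracy $\alpha$ on $L$ balanced classes requires energy of order at least $(1-\beta)h\,\alpha^{3/2}\sqrt L$. Here $\beta$ is the label rate and $h$ is a Cheeger-type constant (Proposition 3).
- On balanced block graphs with $\varphi\le1/4$, minimisers have accuracy at most $6(1-\beta)^{-2/3}L^{-1/3}$ (Proposition 5). Versions hold for stochastic block models of logarithmic degree and, with an outlier cluster and $\beta\ge2\varphi$, for scores orthogonal to the degree vector.
- On block graphs with $2\varphi\le\beta\le1/2$, the trade-off between energy and accuracy is sharp up to absolute constants (Proposition 6).
- On sufficiently well separated block graphs with $L\ge9$, minimisers have at most about three times the accuracy of random guessing (Proposition 7).

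## 2 Related Work

**Degeneracy at Low Label Rates.** Quadratic label propagation [2], [3] and minimum cuts [4] are the classical graph methods. Joachims [5] observed that a minimum cut can simply isolate the labelled nodes, and proposed a ratio objective instead. Nadler, Srebro and Zhou [6] showed that quadratic propagation degenerates when the labels are fixed and the unlabelled set grows. Calder, Slepčev and Thorpe [7] quantified the label rates that prevent this, and Poisson learning [8] was designed for lower rates.

**Multi-Class Ratio Energies.** Two-class 1-Laplacian ratios are studied in [9], [10]. Bresson et al. [11] sum such ratios under a simplex constraint. The closest result to ours is due to Rangapuram, Mudrakarta and Hein [12]. They showed that, without labels, the simplex relaxation has optimal solutions that encode only a two-way cut. Their example reuses one cut at different scales, and they add size and membership constraints to exclude it. We borrow from them the use of a separate scale for each class.

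**Comparison to our Work.** The failures above arise when labels are scarce or absent. Ours occurs at every fixed label rate, with the priors enforced exactly. We also bound the accuracy of every feasible point in terms of its energy and give matching examples. We know of no earlier bound of this kind for a sum of ratios.

## 3 Preliminaries

**Problem Statement.** Let $G$ be a graph on a set $\mathcal N$ of $n$ nodes, with symmetric weights $w_{xy}\ge0$ and degrees $d_x>0$. The true classes $A_1,\dots,A_L$, with $L\ge3$, partition $\mathcal N$. Each contains a non-empty labelled set $\mathcal N^l$. The remaining nodes form a non-empty set $U$. For $\mathbf u=(u^1,\dots,u^L)$, put

$$
J(u)=\sum_{\{x,y\}}w_{xy}\left|\frac{u(x)}{d_x}-\frac{u(y)}{d_y}\right|,\qquad
R(u)=\frac{J(u)}{\|u\|_1},\qquad E(\mathbf u)=\sum_{l=1}^L R(u^l).
$$

The model of [1], with the $\ell_1$ denominator and margin $\epsilon>0$, minimises $E$ subject to $\|\mathbf u\|_2=1$ and

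$$
\sum_l u^l(x)=0\quad(x\in U),\qquad
u^l(x)\ge\epsilon,\ \ u^m(x)\le-\epsilon\quad(x\in\mathcal N^l,\ m\ne l).\tag{1}
$$

The pseudo-label of $x\in U$ is $\hat y(x)\in\arg\max_l u^l(x)$, with ties broken arbitrarily.

**Admissible Points.** Call $\mathbf u$ *admissible* if it sums to zero on $U$ and has the strict signs prescribed by (1) at the labelled nodes. Let $E_*$ be the infimum of $E$ over admissible points. Every feasible point is admissible. Conversely, every admissible point, once normalised, is feasible for all small $\epsilon$. Hence minimisers exist for small $\epsilon$, and their energy tends to $E_*$ as $\epsilon\to0$.

**Cuts and Volumes.** Signs, the coupling and the pseudo-labels are unchanged if we replace $u^l$ by $f^l=u^l/d$. We work with $f$ and write $R(f)$ and $E(\mathbf f)$ accordingly. Put

$$
\mu(T)=\frac{\sum_{x\in T}d_x}{\sum_xd_x},\qquad c(T)=\frac{\sum_{x\in T,\,y\notin T}w_{xy}}{\sum_xd_x}.
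$$

The coarea formula reads

$$
R(f)=\frac{\int_{\mathbb R}c(\{f>t\})\,dt}{\int|f|\,d\mu}.\tag{2}
$$

Since $J$ is a seminorm and $J(u)\le\|u\|_1$, we have $R\le1$ and

$$
R(f+e)\le R(f)+4t\qquad\text{if }\int|e|\,d\mu\le t\int|f|\,d\mu,\quad t\le\tfrac12.\tag{3}
$$

The label rate is $\beta=1-\mu(U)$. The fraction of edge weight between classes is $\varphi=\sum_lc(A_l)$. Let $\nu$ be $\mu$ conditioned on $U$, and set

$$
p=\max_l\mu(A_l),\qquad\pi=\max_l\nu(A_l).
$$

The *accuracy* $\alpha$ is the $\nu$-measure of the correctly labelled nodes. Finally, let $h$ be the largest number such that

- (a) $c(T)\ge h\,\mu(T)(1-\mu(T))$ for every $T$;
- (b) $c(T)\ge h\,\mu(T)$ whenever $T$ contains labelled nodes of at most one class.

This constant is positive on connected graphs.

## 4 Bounding Pseudo-Label Accuracy by the 1-Laplacian Graph Energy

*Core Idea.* A class can have a very small ratio by vanishing on its own nodes and being a negative constant elsewhere. The coupling appears to forbid this, because some score must be positive. However, two classes at a much larger scale can supply the positive scores at almost no extra cost. They then take the pseudo-labels. We first construct this solution, and then measure the cost of avoiding it.

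### 4.1 Two Classes Can Absorb the Coupling

Let $\chi^l$ equal $1$ on $\mathcal N^l$, $-1$ on the other labelled nodes, and $0$ on $U$.

**Proposition 1.** *The following hold on every graph.*

1. *Let $v^3,\dots,v^L$ be non-zero functions with $v^l\chi^l\ge0$, and let $\tau>0$. There is an admissible $\mathbf f$ with*
$$E(\mathbf f)\le2R(\mathbf 1_{A_1})+\sum_{l\ge3}R(v^l)+\tau$$
*that equals $(-\sum_{l\ge3}v^l,\,0,\,v^3,\dots,v^L)$ on $U\setminus A_1$. We may also require $\sum_l\sum_xf^l(x)=0$.*
2. $E_*\le\big(2+\frac1{1-p}\big)\varphi$.
3. $E_*\le 2\beta/(1-\beta)$.

*Proof.* For point 1, take $\Lambda,\eta>0$ and define

$$
f^1=\Lambda\mathbf 1_{A_1}+\chi^1-\mathbf 1_U\sum_{l\ge3}v^l,\qquad
f^2=-\Lambda\mathbf 1_{A_1}+\chi^2,\qquad
f^l=v^l+\eta\chi^l\quad(l\ge3).\tag{4}
$$

This point is admissible. The energy bound follows from (3) for large $\Lambda$ and small $\eta$. The total $\sum_l\sum_xf^l(x)$ does not depend on $\Lambda$. We can therefore subtract it from $f^1$ at one node of $\mathcal N^1$. For large $\Lambda$, this preserves the sign there and changes the ratio arbitrarily little.

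For point 2, number the classes so that $c(A_1)/\mu(A_1)$ is smallest. It is then at most $\varphi$. Apply point 1 with $v^l=-\mathbf 1_{A_l^c}$, whose ratio is at most $c(A_l)/(1-p)$.

For point 3, take $v^1=(L-1)\mathbf 1_{U\cup\mathcal N^1}$ and $v^l=-\mathbf 1_{\mathcal N\setminus\mathcal N^l}$ for $l\ge2$. Since $c(T)\le\mu(T)$, we have

$$R(v^1)\le\frac{\beta}{1-\beta},\qquad R(v^l)\le\frac{\mu(\mathcal N^l)}{1-\beta}.$$

The point $(v^l+\eta\chi^l)_l$ is admissible. Let $\eta\to0$. ∎

### 4.2 The Price of a Pseudo-Label

The lower bound rests on the following inequality at a single node.

**Proposition 2.** *Let $H_1\ge\dots\ge H_L>0$. If $v\in\mathbb R^L$ sums to zero and $v_k=\max_mv_m$, then*

$$
\sum_{m=1}^L\Big(1+\frac{v_m}{H_m}\Big)^+\ge2\sqrt k-1.
$$

*Proof.* Write $s_m$ for the $m$-th term and $S$ for their sum. Let $I=\{m:v_m\ge0\}$, $i=|I|$ and $q=\sum_{m\notin I}s_m$. Then $k\in I$, and $s_m\ge1$ on $I$. Hence

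$$S\ge s_k+(i-1)+q.$$

For $m\in I$, we have $v_m\le v_k=H_k(s_k-1)$. For $m\notin I$ with $m<k$, we have $s_m<1$, so

$$v_m\le H_m(s_m-1)\le H_k(s_m-1).$$

There are at least $k-i$ such indices. All remaining coordinates are negative. Summing and dividing by $H_k$ gives

$$0\le i(s_k-1)-(k-i)+q.$$

Since $(i+s_k)/2\ge1$, it follows that

$$
k\le is_k+q\le\Big(\frac{i+s_k}2\Big)^2+q\le\Big(\frac{i+s_k+q}2\Big)^2\le\Big(\frac{S+1}2\Big)^2.\qquad∎
$$

Given an admissible $\mathbf f$, rank the classes by decreasing mass $H_l=\int|f^l|\,d\mu$. Let $k(x)$ be the rank of the class $\hat y(x)$.

**Proposition 3.** *On every graph, every admissible point satisfies*

$$
E\ge(1-\beta)h\int\Big(\sqrt k-\frac12\Big)d\nu,\qquad
\int\sqrt k\,d\nu\ge\frac23\,\frac{\alpha^{3/2}}{\sqrt\pi}.\tag{5}
$$

*In particular, if $h>0$, then*

$$
\alpha\le\pi^{1/3}\left(\frac{3E}{2(1-\beta)h}+\frac34\right)^{2/3}.\tag{6}
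$$

*Proof.* Fix a class and put $g=f^l/H_l$. Define

$$
P=\int g^+d\mu,\qquad\lambda(t)=\mu\{g<-t\},\qquad D=\int_1^\infty\lambda(t)\,dt.
$$

For $t\ge0$, the only labelled nodes in $\{g>t\}$ belong to class $l$. We apply (b) to the positive levels in (2) and (a) to the negative levels. This gives

$$
R(g)\ge hP+h\int_0^\infty\lambda(1-\lambda)\,dt.
$$

As $\int_0^\infty\lambda\,dt=1-P$, we have $\int_0^1(1-\lambda)\,dt=P+D$. Since $\lambda$ is non-increasing,

$$
\int_0^\infty\lambda(1-\lambda)\,dt\ge\lambda(1)(P+D)+(1-\lambda(1))D\ge D.
$$

On the other hand,

$$\int(1+g)^+d\mu=\int(1+g)\,d\mu+D=2P+D.$$

Therefore

$$
R(f^l)\ge\frac h2\int\Big(1+\frac{f^l}{H_l}\Big)^+d\mu.
$$

Sum over $l$, restrict the integral to $U$, and apply Proposition 2 at each node. This proves the first inequality in (5).

The correctly labelled nodes of any one rank have $\nu$-measure at most $\pi$. Those with $\sqrt k>t$ thus have measure at least $\alpha-\pi t^2$. Integrating over $0\le t\le\sqrt{\alpha/\pi}$ proves the second inequality. Combining the two gives (6). ∎

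For balanced classes, $\pi$ has order $1/L$. Propositions 1 and 3 then show that, at a fixed label rate and for small margins, the accuracy of minimisers tends to zero on any family of graphs with $\varphi/h=o(\sqrt L)$.

### 4.3 Adding the Orthogonality Condition

The analysis of the unlabelled scheme in [1] maintains $\langle u^l,d\rangle=0$. This condition is not among the constraints (1), and the cheap scores above violate it. We now show that imposing it is not a general remedy.

Let $G$ be regular. Form $G'$ by adding a separate unlabelled component $Z$, which is a uniformly weighted clique with at least two nodes and the same degree as $G$. A group of near-duplicate samples can produce such a component in a nearest-neighbour graph. Call an admissible point on $G'$ *centred* if $\langle u^l,d\rangle=0$ for every $l$, and write $E'$ for its energy. All other parameters, including accuracy, refer to $G$.

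**Proposition 4.** *The infimum of $E'$ over centred points is at most $\big(2+\frac1{1-p}\big)\varphi$. Every centred point satisfies $E(\mathbf u|_G)\le2E'(\mathbf u)$. Hence (6) holds with $2E'$ in place of $E$.*

*Proof.* Take the point used for Proposition 1(2), with total sum zero. Extend each $f^l$ to $Z$ by the constant $-|Z|^{-1}\sum_{x\in G}f^l(x)$. These constants sum to zero over $l$, so the extension is admissible and centred. The numerators are unchanged and the denominators do not decrease. This proves the first claim.

Now let $u$ be one class of a centred point, with mean $\bar u$ on $Z$. On the clique, $\sum_Z|u-\bar u|\le2J_Z(u)$. Centring gives $|Z||\bar u|\le\|u\|_{1,G}$. Thus the ratio on $G'$ is at least

$$
\frac{J_G(u)+J_Z(u)}{2\|u\|_{1,G}+2J_Z(u)}\ge\frac{J_G(u)}{2\|u\|_{1,G}},
$$

where we used $J_G(u)\le\|u\|_{1,G}$. ∎

Disconnectedness is not essential. Replace the weights of $G'$ by $(1-\zeta)w$ plus $\zeta$ times those of the complete graph of the same degree. Each ratio $R$ moves to a value in $[(1-\zeta)R,\,R+\zeta]$. With $\zeta=\varphi/L$, only the constants change.

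## 5 Results on Block Graphs

### 5.1 Graph Description

The *block graph* has $L$ classes of $b\ge2$ nodes each. Let $0<\varphi\le1/4$. For $x\ne y$, set

$$
w_{xy}=\begin{cases}\dfrac{1-\varphi}{b-1}&\text{within a class},\\[2mm]\dfrac{\varphi}{(L-1)b}&\text{between classes}.\end{cases}
$$

Exactly $\beta b$ nodes of each class are labelled, where $0<\beta<1$. All degrees equal $1$, the parameter $\varphi$ agrees with Section 3, and $p=\pi=1/L$. A weighted vote among labelled neighbours classifies every node correctly.

If $T$ is a union of $j\ge1$ classes, then

$$
R(\mathbf 1_T)=\varphi\,\frac{L-j}{L-1}.\tag{7}
$$

Proposition 1(1), with $v^l=-\mathbf 1_{A_l^c}$, therefore gives

$$
E_*\le\kappa_L\varphi,\qquad\kappa_L=3-\frac1{L-1}.\tag{8}
$$

By comparison, the natural encoding $f^l=L\mathbf 1_{A_l}-1$ of the truth has energy $\varphi L^2/(2L-2)$.

The margin needed for (8) is only polynomially small. For $0<\tau\le1$, take $\Lambda=16L^2/\tau$ and $\eta=\tau/(16L)$ in (4). By (3), the energy is at most $\kappa_L\varphi+\tau$. The Euclidean norm is at most $3\Lambda\sqrt n$. After normalisation, this point is feasible whenever

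$$
\epsilon\le\frac{\tau^2}{800L^3\sqrt n}.\tag{9}
$$

### 5.2 Failure at Every Label Rate

**Proposition 5.** *Put $\varphi'=\min(\varphi,\beta/2)$. On the block graph, $h\ge\varphi'$ and $E_*\le8\varphi'$. For all sufficiently small $\epsilon$:*

1. *Every minimiser has $\alpha\le6(1-\beta)^{-2/3}L^{-1/3}$.*
2. *If $\beta\ge2\varphi$, the same bound holds for the centred minimisers of Section 4.3.*
3. *Suppose $\varphi b\ge1$ and $1200\ln n\le\Delta\le b-1$. Form an unweighted graph by joining $x,y$ independently with probability $\Delta w_{xy}$. With probability $1-O(1/n)$, every minimiser on this graph has $\alpha=O((1-\beta)^{-2/3}L^{-1/3})$.*

*Proof.* Every pair of distinct nodes has weight at least $\varphi/n$, which gives (a) with constant $\varphi$.

For (b), suppose that $T$ contains no labelled node outside $A_1$. Put $t_m=|T\cap A_m|/b$ and $t=\sum_{m\ge2}t_m$. For $m\ge2$, we have $t_m\le1-\beta$. The cut edges inside these blocks therefore weigh at least $\frac34\beta bt$ in total. The cut edges from $T\cap A_1$ to other blocks weigh

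$$
b\varphi t_1\Big(1-\frac t{L-1}\Big)\ge b\varphi'\Big(t_1-\frac t2\Big).
$$

Since $\beta\ge2\varphi'$, the sum is at least $b\varphi'(t_1+t)$. This proves $h\ge\varphi'$.

If $\varphi'=\varphi$, then (8) bounds $E_*$. Otherwise $\beta\le1/2$, and Proposition 1(3) gives $E_*\le4\beta=8\varphi'$.

For small $\epsilon$, minimisers thus have $E\le8.5h$. Point 1 follows from (6), as $13.5^{2/3}<6$. For point 2, Proposition 4 gives $2E'\le8\varphi\le8h$ for small $\epsilon$, and the same calculation applies.

For point 3, we use Karger's sampling theorem [13]. If edges are kept independently and every cut has expected size at least $9\eta^{-2}\ln n$, with $\eta\le1$, then with probability $1-O(1/n)$ all cuts are within a factor $1\pm\eta$ of their expectations.

A non-trivial cut of the block graph either splits a block or is a union of blocks. Its weight is therefore at least $\min(3/4,\varphi b)=3/4$, and we may take $\eta=1/10$. Degrees are themselves cuts. Hence all the quantities $c(T)$ and $\mu(T)$ change by factors between $9/11$ and $11/9$. Propositions 1 and 3 now give the same estimate with a different absolute constant. ∎

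### 5.3 A Sharp Trade-off

Let $E_K$ be the infimum of the energy over admissible points with accuracy at least $K/L$.

**Proposition 6.** *On the block graph with $L\ge9$ and $2\varphi\le\beta\le1/2$, every $K\in\{1,\dots,L\}$ satisfies*

$$
\frac\varphi{10}\Big(1+\frac{K^{3/2}}L\Big)\le E_K\le6\varphi\Big(1+\frac{K^{3/2}}L\Big).
$$

*Proof. Lower bound.* Here $h\ge\varphi$, so (5) gives $E\ge\frac\varphi4\int\sqrt k\,d\nu$. The integral is at least $1$ and at least $\frac23K^{3/2}/L$. It is therefore at least $\frac25(1+K^{3/2}/L)$.

*Upper bound for $K\le L/2$.* Put $M=\lceil\sqrt K\rceil$, so that $K+M+2\le L$. Split $\{3,\dots,L\}$ into a set $Q$ of $K$ classes, a set $Y$ of $M$ helper classes, and a remainder $X$. Let

$$B=\bigcup_{l\in Q}A_l,\qquad\rho=\frac{K-1+|X|/L-M}{M}<M,$$

and define

$$
v^l=\begin{cases}(M+1)\mathbf 1_{A_l}-1&l\in Q,\\
-\Lambda\mathbf 1_{(B\cup A_l)^c}+\rho\mathbf 1_{B\cap U}&l\in Y,\\
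-L^{-1}\mathbf 1_{A_l^c}&l\in X.\end{cases}
$$

These functions satisfy $v^l\chi^l\ge0$ and sum to zero on $B\cap U$. Apply Proposition 1(1). At an unlabelled node of $A_l$ with $l\in Q$, class $l$ has score $M$ and all other scores are smaller. The accuracy is thus at least $K/L$.

A class in $Q$ has ratio at most $\varphi(M+1)/(L-1)$. By (7), a helper's ratio tends to $\varphi(K+1)/(L-1)$ as $\Lambda\to\infty$, and a class in $X$ has ratio $\varphi/(L-1)$. Consequently,

$$
E_K\le2\varphi+\varphi\,\frac{2KM+L-2}{L-1}\le3\varphi+\frac92\,\varphi\,\frac{K^{3/2}}L.
$$

*Upper bound for $K>L/2$.* We label every node correctly. Put $M=\lceil\sqrt L\rceil$. For $l>M$, take $f^l=(M+1)\mathbf 1_{A_l}-1$. For $j\le M$, with $j+1$ read cyclically in $\{1,\dots,M\}$, take

$$
f^j=\Lambda(\mathbf 1_{A_j}-\mathbf 1_{A_{j+1}})+\chi^j-\frac{\mathbf 1_U}M\sum_{l>M}f^l.
$$

This point is admissible. On $A_l\cap U$ with $l>M$, each of the first $M$ scores equals $(L-2M-1)/M<M$, so class $l$ wins. On $A_j\cap U$ with $j\le M$, class $j$ wins for large $\Lambda$.

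As $\Lambda\to\infty$, each of the first $M$ ratios tends to $\varphi$. Hence

$$
E_K\le M\varphi+\frac{(L-M)(M+1)}{L-1}\varphi\le(2\sqrt L+3)\varphi\le6\varphi\Big(1+\frac{K^{3/2}}L\Big).\qquad∎
$$

With $\alpha=K/L$, the least energy is $\Theta(\varphi(1+\alpha^{3/2}\sqrt L))$. Taking $K$ of order $L^{2/3}$ shows that the exponent in $L^{-1/3}$ cannot be improved for points within a constant factor of the optimal energy.

### 5.4 Exact Minimisers

The bound in Proposition 5(1) is informative only for large $L$. For exact minimisers on well separated blocks, a stronger conclusion holds from nine classes onwards.

**Proposition 7.** *Let $L\ge9$, $\beta\in(0,1)$ and $\delta>0$. There are $\varphi_0,\gamma\in(0,1/4]$, depending only on $L,\beta,\delta$, with the following property. On every block graph with $\varphi\le\varphi_0$, every admissible point with $E\le(\kappa_L+\gamma)\varphi$ has*

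$$\alpha\le3/L+\delta.$$

*This includes every minimiser when $\epsilon$ satisfies (9) with $\tau=\gamma\varphi$.*

*Proof.* Suppose not. There is then a sequence of block graphs and admissible points with

$$\varphi\to0,\qquad\limsup E/\varphi\le\kappa_L,\qquad\alpha>3/L+\delta.$$

Number the classes so that $H_1\ge\dots\ge H_L$, and put $g^l=f^l/H_l$.

*Step 1: The limit.* The mean of $g^l$ on $A_m$ is bounded by $L$ in absolute value. Along a subsequence, it converges to some $F_{lm}$, and $H_l/H_1$ converges to some $\theta_l$.

Let $\bar g^l$ be obtained by averaging $g^l$ on each block. The edges inside the blocks give

$$
\int|g^l-\bar g^l|\,d\mu\le\frac{2R(g^l)}{1-\varphi}\longrightarrow0.\tag{10}
$$

Labelled and unlabelled nodes each occupy a fixed positive fraction of every block. Thus (10) passes the constraints and the normalisation to the limit:

$$
F_{ll}\ge0,\qquad F_{lm}\le0\ \ (m\ne l),\qquad\sum_l\theta_lF_{lm}=0,\qquad\sum_m|F_{lm}|=L.
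$$

Write $P_l=F_{ll}/L$ and $a_{lm}=-F_{lm}/L$ for $m\ne l$. Then $\sum_{m\ne l}a_{lm}=1-P_l$. Define

$$
V_l=\frac1{L-2}\sum_{\substack{m<m'\\ m,m'\ne l}}|a_{lm}-a_{lm'}|.
$$

Jensen's inequality on the edges between blocks gives

$$
\liminf\frac{R(g^l)}\varphi\ge\frac{\sum_{m<m'}|F_{lm}-F_{lm'}|}{L(L-1)}=\frac{1+(L-2)(P_l+V_l)}{L-1}.
$$

Summing over $l$ and using $(L-1)\kappa_L=3L-4$, we obtain

$$
\sum_l(P_l+V_l)\le2.\tag{11}
$$

*Step 2: Exactly two classes dominate.* Let $r$ be the number of positive $\theta_l$. The limiting coupling and signs imply

$$
a_{lm}=0\quad(l\le r<m),\qquad
\theta_mP_m=\sum_{l\le r,\ l\ne m}\theta_la_{lm}\quad(m\le r).\tag{12}
$$

If $r=1$, the first row of $F$ vanishes, which is impossible. So $r\ge2$.

For $l\le r$, consider the pairs in $V_l$ with one index at most $r$ and the other greater than $r$. They give $V_l\ge\frac{L-r}{L-2}(1-P_l)$. Therefore

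$$
\sum_{l\le r}(P_l+V_l)\ge\frac{r(L-r)}{L-2}.\tag{13}
$$

For $3\le r\le L-3$, the right side exceeds $2$, contrary to (11).

Suppose next that $r\ge L-2$. Since the $\theta_l$ are non-increasing, (12) yields

$$\sum_{m\le r}P_m\ge\sum_{l\le r}\sum_{m>l}a_{lm}.$$

Moreover,

$$
(L-1)\sum_{m>l}a_{lm}-(L-l)(1-P_l)=\sum_{m'<l<m}(a_{lm}-a_{lm'})\ge-(L-2)V_l.
$$

It follows that $\sum_{m>l}a_{lm}\ge\frac{L-l}{L-1}-P_l-V_l$. Summing over $l\le r$ and using (11), we get

$$
4\ge\sum_{l\le r}(2P_l+V_l)\ge\sum_{l\le L-2}\frac{L-l}{L-1}=\frac L2-\frac1{L-1}.
$$

This is false for $L\ge9$. Hence $r=2$.

By (11) and (13), $P_l=V_l=0$ for every $l\ge3$. For these classes,

$$F_{ll}=0,\qquad F_{lm}=-\frac L{L-1}\quad(m\ne l).$$

*Step 3: The pseudo-labels.* Let $l\ge4$, and suppose that $x\in A_l\cap U$ is labelled correctly. The coupling gives $(L-1)f^l(x)\ge-f^3(x)$. Since $H_3\ge H_l$, at least one of the following holds:

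$$g^3(x)>-1,\qquad g^l(x)\ge\frac1{L-1}.$$

By (10) and Step 2, $g^3$ tends to $-L/(L-1)$ and $g^l$ tends to $0$ in mean on $A_l$. Both events therefore have vanishing measure. Only three classes contribute to the accuracy in the limit, so $\limsup\alpha\le3/L$. This is a contradiction. ∎

**Overall Remarks.** Our results concern the value of the objective. The scheme of [1] is local, and it may stop at a useful point whose energy is far from optimal. We make no claim about which point it reaches, and the experiments in [1] are not contradicted. We also do not treat the $\ell_2$ or median-centred denominators mentioned there, or margins too large to allow the separation of scales in (4).

## 6 Conclusion

With $\ell_1$ denominators and a small margin, the zero-sum coupling and the sign priors do not make low energy a certificate of good pseudo-labels. Two classes can absorb the coupling, after which each remaining class minimises its ratio by withdrawing its own positive scores. On block graphs with $2\varphi\le\beta\le1/2$, any labelling of constant accuracy must stay a factor $\Omega(\sqrt L)$ above the optimal energy, and this order is attained. A general guarantee of both accuracy and near-optimal energy therefore requires a change to the model. Our examples point to the relative scales of the classes as the quantity to control.
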